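\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\vF}{\mathbf{F}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vH}{\mathbf{H}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vR}{\mathbf{R}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\vU}{\mathbf{U}}
\newcommand{\vV}{\mathbf{V}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\vPi}{\mathbf{\Pi}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\err}{\|\sin\Theta(\vV,\hat{\vV})\|_F}
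\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Shrink}{Shrink}

\begin{document}

\title{One-shot Distributed PCA with RBF Kernels:\\ An Error Bound Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter studies one-shot kernel PCA when the features of $T$ samples are split among $J$ agents. For RBF kernels, the known error bound for the leading $D$-dimensional eigenspace carries a factor $J\sqrt{T}$. We give a deterministic algorithm that sends $\mathcal{O}(r)$ vectors per agent, $r\ge D$, and has $\sin\Theta$ error $\mathcal{O}(\sqrt{D}\,\tau/(r\delta))$, where $\tau$ is the eigenvalue tail of the global kernel matrix and $\delta$ is its eigengap. Neither $J$ nor $T$ appears. The agents share a single tolerance of order $\tau/r$; without it, the messages grow by a factor $\log J$. The idea is to reweight the samples before truncating each local kernel. We prove that unweighted truncation loses a factor of order $J$, and that the new rate is optimal among one-shot protocols up to the word length.
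\end{abstract}

\section{Introduction}

\IEEEPARstart{K}{ernel} principal component analysis (KPCA) \cite{scholkopf} extracts nonlinear features from data $\vX\in\mathbb{R}^{M\times T}$. For a feature map $\phi$ and $\vV\in\mathbb{R}^{T\times D}$, its dual form is
\begin{equation}\label{equ: kpca}
\min_{\vV^\top\vV=\vI}\ \mathcal{E}(\vV)\triangleq\|\phi(\vX)(\vI-\vV\vV^\top)\|_F^2 .
\end{equation}
The minimum is attained at the leading $D$ eigenvectors of the kernel matrix $\vK$.

Distributed data may be split by samples (the horizontal regime) or by features (the vertical regime). The horizontal regime is treated in \cite{fan,balcan14} for PCA and in \cite{balcan16} for KPCA. For the vertical regime, He, Lv, Yang and Huang \cite{he} observed that an RBF kernel matrix is the Hadamard product of $J$ local ones. In their algorithm DKPCA, each agent sends $D$ local eigenpairs and a fusion center multiplies the truncated matrices. Their main theorem is
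\begin{equation}\label{equ: old}
\err\le\frac{J\sqrt{T}\,\max_j\lambda^{(j)}_{D+1}}{\lambda_D(\vK)-\lambda_{D+1}(\vK)},
\end{equation}
where $\lambda^{(j)}_i$ are the local eigenvalues. For linear kernels, $\sqrt{T}$ becomes $\sqrt{T-D}$. Later work on this regime includes iterative algorithms \cite{cheung} and limits for covariance estimation \cite{rahmani}.

For linear kernels, the dependence on $J$ is known to be avoidable. Frequent Directions \cite{fd} merges local summaries of $r$ vectors with spectral error $\sum_{i>k}\lambda_i(\vK)/(r-k)$ for every $k<r$, and this is nearly optimal among deterministic protocols \cite{huang}. That analysis needs the local matrices to add. For products, randomized methods are available. Random Fourier features \cite{rahimi} can be assembled from local phases, with spectral error $\mathcal{O}(T\sqrt{\log T/r})$ \cite{lopezpaz}. Tensor sketches \cite{ahle,cazeaux,beretta} have finer guarantees, but their sizes grow with the number of factors and with the inverse square of the distortion. We know of no earlier guarantee of the Frequent Directions type for Hadamard products that is free of the number of factors.

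In this letter, we prove such a guarantee. The difficulty is that local eigenvalues do not measure global importance. A small variation spread over many samples can be amplified $J$ times by the other agents, while an isolated sample is not amplified at all. We therefore let each agent discount samples of high leverage before it truncates. The reweighting is a ridge version of the procedure of Cohen \emph{et al.} \cite[Theorem~2]{cohen}, and charging the error to lost trace comes from \cite{fd}. The new point is that the leverage cap makes the errors of all agents telescope along the diagonal of the product. The resulting algorithm, reweighted DKPCA (RDKPCA), keeps the single round and the fusion rule of \cite{he}.

\section{Reweighted distributed kernel PCA}\label{sec: alg}

\subsection{Preliminaries and Notations}

Matrices and vectors are written in bold. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the semidefinite order is $\preceq$, and the Hadamard product is $\circ$. The pseudoinverse of $\vA$ is $\vA^+$, and its diagonal part is $\Diag(\vA)$. Let $\mathcal{C}$ be the set of positive semidefinite $T\times T$ matrices whose diagonal entries are at most one.

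There are $J\ge2$ agents, and agent $j$ holds a block $\vx_p^{(j)}$ of every sample $\vx_p$. For the RBF kernel of width $\sigma$,
\begin{equation}\label{equ: product}
\begin{aligned}
\vK&=\vK^{(1)}\circ\cdots\circ\vK^{(J)},\\
\vK^{(j)}_{pq}&=\exp\big(-\|\vx^{(j)}_p-\vx^{(j)}_q\|_2^2/(2\sigma^2)\big).
\end{aligned}
\end{equation}
Our upper bounds use only that each $\vK^{(j)}$ is positive semidefinite with unit diagonal, so they cover every normalized product kernel. No statistical model is assumed.

Let $\lambda_i$ and $\lambda_i^{(j)}$ be the eigenvalues of $\vK$ and $\vK^{(j)}$ in non-increasing order, and fix $1\le D<T$. The eigengap, the tail and the effective dimension of the \emph{global} matrix are
\begin{equation}\label{equ: defs}
\begin{gathered}
\delta=\lambda_D-\lambda_{D+1},\qquad \tau_k=\sum\nolimits_{i>k}\lambda_i,\\
\mathcal{N}(\eta)=\sum\nolimits_i\min\{1,\lambda_i/\eta\}\le k+\tau_k/\eta .
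\end{gathered}
\end{equation}
The optimal value of (\ref{equ: kpca}) is $\tau_D$. We write $\vV$ and $\hat\vV$ for $D$ leading orthonormal eigenvectors of $\vK$ and of its estimate $\hat\vK$. The diagonal matrix $\Theta(\vV,\hat\vV)$ holds their principal angles $\theta_1,\dots,\theta_D$. Bounds that divide by $\delta$ assume $\delta>0$.

\subsection{Reweighted algorithm for kernel PCA}

The basic step is Algorithm~\ref{alg: shrink}. It replaces a common eigenvalue threshold by one threshold $w_p$ for each sample. For $\vA\in\mathcal{C}$ and $\vW=\mathrm{diag}(w_1,\dots,w_T)\succ0$, put
\begin{equation}\label{equ: ep}
e_p(\vW)=\big[\vA-\vA(\vA+\vW)^{-1}\vA\big]_{pp}.
\end{equation}
The ratio $e_p(\vW)/w_p$ is the ridge leverage score of sample $p$, and thresholds are raised until no score exceeds $1/\mu$. The \emph{level} $\mu$ sets the global accuracy. The \emph{share} $\beta$ is the part of it assigned to one agent.

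\begin{algorithm}[t]
\caption{$\Shrink(\vA,\mu,\beta)$ for $\vA\in\mathcal{C}$, $\mu>0$, $0<\beta\le1$.}
\label{alg: shrink}
\begin{algorithmic}[1]
\State Set $w_p=\beta\mu$ for all $p$.
\State While some $p$ has $w_p<\mu\,e_p(\vW)$, double $w_p$ for the first such $p$.
\State Set $\vS=\vW^{-1/2}\vA\vW^{-1/2}$.
\State \Return $\vW^{1/2}(\vS-\vI)_+\vW^{1/2}$, where $(\cdot)_+$ replaces negative eigenvalues by zero.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{RDKPCA with budget $r$ and finite sets of levels $\mathcal{L}_j\subset(0,\infty)$. Here $L=\lceil\log_2J\rceil$.}
\label{alg: main}
\begin{algorithmic}[1]
\State Agent $j$ computes $\vA_0^{(j)}$, the truncation of $\vK^{(j)}$ to its $r$ leading eigenpairs.
\State For each $\mu\in\mathcal{L}_j$, it sets $\vA^{(j)}_\mu=\Shrink(\vK^{(j)},\mu,\beta)$ with the smallest $\beta\in\{1,\frac12,\dots,2^{-L}\}$ that gives rank at most $r$. If there is none, $\vA^{(j)}_\mu=0$.
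\State Let $\vR=(\vK^{(j)})^{1/2}$, and let $\vP$ project orthogonally onto the sum of the ranges of $\vR^+\vA^{(j)}_\mu\vR^+$, $\mu\in\mathcal{L}_j\cup\{0\}$. The agent sends a factor $\vF_j$ of full column rank with $\vF_j\vF_j^\top=\hat\vK^{(j)}\triangleq\vR\vP\vR$.
\State The center forms $\hat\vK=\hat\vK^{(1)}\circ\cdots\circ\hat\vK^{(J)}$ and returns $\hat\vV$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg: main}, each agent takes the smallest share that its budget allows. The agents do not coordinate these choices, and the analysis shows that at a suitable level the shares still sum to at most three. If all $\mathcal{L}_j$ are empty, the algorithm is DKPCA with $r$ eigenpairs per agent.

\textbf{Approximation Analysis.}
Our main result is the following.

\begin{theorem}\label{the: main}
Let $1\le r<T$, $k=\lfloor r/20\rfloor$ and $\eta_0=\sum_j\lambda^{(j)}_{r+1}$. Algorithm~\ref{alg: main} satisfies
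\begin{gather}
0\preceq\vK-\hat\vK\preceq\eta\vI,\qquad \mathcal{E}(\hat\vV)\le\tau_D+D\eta,\label{equ: spectral}\\
\err\le\frac{\sqrt{\min\{D,T-D\}}\;\eta}{\lambda_D(\vK)-\lambda_{D+1}(\vK)}\label{equ: new}
\end{gather}
in each of the following cases.
\begin{enumerate}
\item[(a)] If $\mathcal{L}_j=\emptyset$, each agent sends at most $r$ vectors and $\eta=\eta_0$. This also holds for DKPCA with a linear kernel.
\item[(b)] If $\mathcal{L}_j=\{\mu\}$ for a common $\mu\ge7\tau_k/r$, each agent sends at most $2r$ vectors and
\[
\eta=\min\{\eta_0,\ 5\mu\}.
\]
\item[(c)] If $\mathcal{L}_j=\{2^i: i\in\mathbb{Z},\ 2\lambda^{(j)}_{r+1}\le2^i<J\lambda^{(j)}_{r+1}\}$, each agent sends at most $r\lceil\log_2J\rceil$ vectors and
\[
\eta=\min\{\eta_0,\ 84\,\tau_k/r\}.
\]
\end{enumerate}
\end{theorem}

All proofs are in the supplemental materials. Case (a) with $r=D$ implies both bounds of \cite{he} and lowers $\sqrt T$ to $\sqrt D$. This step is routine; up to a factor two, (\ref{equ: new}) also follows from (\ref{equ: spectral}) and \cite{yu}. The substance lies in (b) and (c), which keep the bound of (a) and add one that is free of $J$. Case (b) needs an upper estimate of $\tau_k$. The estimate $\tau_k\le T$ is always available and gives $\eta\le35T/r$. Case (c) needs no information about the other agents' data.

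If $\lambda_i=\Theta(Ti^{-a})$ with $a>1$, then $\tau_k/r=\mathcal{O}(\lambda_{r+1})$. The spectral error then has the order of the best centralized rank-$r$ approximation, however the features are split. Moreover, (\ref{equ: spectral}) needs no eigengap. For $0<\epsilon\le1$ and $r\ge84D/\epsilon$, case (c) gives
\begin{equation}\label{equ: relative}
\mathcal{E}(\hat\vV)\le(1+\epsilon)\,\mathcal{E}(\vV),
\end{equation}
and so does case (b) when $\tau_D$ is known within a factor two.

\begin{table*}[t]
\centering
\caption{One-shot guarantees for RBF kernels in the vertical regime, with $k=\lfloor r/20\rfloor$.}
\label{tab: cost}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
Method & Vectors per agent & Bound on $\delta\,\err$ & Shared level\\ \hline
DKPCA \cite{he} & $D$ & $J\sqrt T\max_j\lambda^{(j)}_{D+1}$ & none\\ \hline
Fourier features (\cite{lopezpaz} and Lemma~\ref{lem: angle}) & $r\ge\log T$ & $\mathcal{O}(\sqrt D\,T\sqrt{\log T/r})$ in expectation & none\\ \hline
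DKPCA, Theorem~\ref{the: main}(a) & $r$ & $\sqrt D\sum_j\lambda^{(j)}_{r+1}$ & none\\ \hline
RDKPCA, Theorem~\ref{the: main}(b) & $2r$ & $35\sqrt D\,\tau_k/r$ & $\mu=7\tau_k/r$\\ \hline
RDKPCA, Theorem~\ref{the: main}(c) & $r\lceil\log_2J\rceil$ & $84\sqrt D\,\tau_k/r$ & none\\ \hline
Self-adaptive, Theorem~\ref{the: adaptive} & $10\,\mathcal{N}(\eta)$ on average & $\sqrt D\,\eta$ & any $\eta>0$\\ \hline
\end{tabular}
\end{table*}

\textbf{Communication and Computation Cost.}
Table~\ref{tab: cost} counts transmitted vectors of length $T$. Finite precision suffices. The rows of $\vF_j$ have norm at most one, and rounding its entries toward zero to multiples of $h$ preserves this. Each entry of $\hat\vK^{(j)}$ moves by at most $2h\sqrt T$, so $\hat\vK$ moves by at most $2JhT^{3/2}$ in spectral norm. By Lemma~\ref{lem: angle}, words of $\mathcal{O}(\log(2+JT/\eta))$ bits therefore preserve (\ref{equ: new}) up to a factor three.

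For $\beta\ge2^{-L}$, Algorithm~\ref{alg: shrink} makes at most $TL$ doublings. Each is a rank-one update of $(\vA+\vW)^{-1}$, and $e_p=w_p-w_p^2[(\vA+\vW)^{-1}]_{pp}$. One call thus costs $\mathcal{O}(T^3\log J)$ operations, and each level needs at most $L+1$ calls.

\textbf{Self-adaptive Strategy.}
Instead of a budget, the user may prescribe a tolerance, as in the threshold rule of \cite{he}. No knowledge of the spectrum is then needed, and no logarithm is lost. The messages may also be merged on their way to the center.

\begin{theorem}\label{the: adaptive}
Let $\eta>0$, and let the agents form any tree rooted at the center. Agent $j$ computes the Hadamard product $\vA_j$ of $\vK^{(j)}$ with the matrices received from its children, and sends $\Shrink(\vA_j,\eta/3,1/J)$ to its parent in factored form. Let $r_j$ be the rank of this matrix, and let $\hat\vK$ be the Hadamard product of the matrices that reach the center. Then (\ref{equ: spectral}) and (\ref{equ: new}) hold, and
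\[
\frac1J\sum\nolimits_{j}r_j\le10\,\mathcal{N}(\eta).
\]
\end{theorem}

A star gives the one-shot setting. A path gives an algorithm that reads the feature blocks in a single pass.

\section{Lower bounds}\label{sec: lower}

We test the sharpness of Theorem~\ref{the: main} on three families of RBF data. The evaluation is analytical, and no numerical experiments are reported.

\textbf{Error of DKPCA and the Number of Agents.}
A better analysis of the original algorithm cannot remove $J$.

\begin{theorem}\label{the: dkpca}
Let $J\ge8$ and $r\ge D\ge2$. There are data with $\tau_D\le r$, $\delta\ge J/4$ and $\eta_0=J/2$ on which DKPCA with $r$ eigenpairs per agent has $\err\ge\sqrt{D-1}$.
\end{theorem}

Hence Theorem~\ref{the: main}(a) is sharp up to a constant, and any bound $C\sqrt D\,\tau_D/(r\delta)$ for DKPCA needs $C\ge J/6$. On the same data, with the same total of $r\ge40D$ vectors, case (b) with $\mu=21$ has error $\mathcal{O}(\sqrt D/J)$. By Lemma~\ref{lem: angle}, DKPCA also needs $r\ge J(D-1)/(4\epsilon)$ to guarantee (\ref{equ: relative}). RDKPCA needs $\mathcal{O}(D/\epsilon)$ vectors in case (b) and $\mathcal{O}((D/\epsilon)\log J)$ in case (c).

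\textbf{Comparison with Arbitrary One-shot Protocols.}
Now let each agent send any binary string computed from its own data, and let the center output any $\hat\vV\in\mathbb{R}^{T\times D}$ with orthonormal columns.

\begin{theorem}\label{the: minimax}
Let $r\ge D\ge2$ and $0<\xi\le r$, and let $T\ge404r$ be even. Consider a one-shot protocol on RBF data with $\delta>0$ and $\tau_D\le\xi\delta$. Suppose that it is either (i) deterministic with at most $JrT$ bits in total, or (ii) randomized, possibly with shared coins, with at most $rT$ bits per agent. Then on some such data
\[
\mathbb{E}\,\err\ge10^{-6}\sqrt D\,\xi/r .
\]
\end{theorem}

For $r\ge20D$, Theorem~\ref{the: main}(b) with $\mu$ of order $\tau_D/r$ gives $\mathcal{O}(\sqrt D\,\xi/r)$ on this class. The two bounds therefore match up to the word length. Both $\tau_D$ and $\delta$ are constant within a factor three over the hard instances, so the lower bound applies to protocols that are given such a level. Related lower bounds for linear covariance sketches appear in \cite{fd,huang}. We make no claim about the \emph{total} cost of randomized protocols, which can be smaller for linear kernels \cite{huang}.

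\textbf{The Cost of Having No Shared Level.}
The logarithm in case (c) is needed for the spectral bound (\ref{equ: spectral}), within a class of algorithms that contains DKPCA and RDKPCA.

\begin{theorem}\label{the: log}
Let $J\ge12$, $h=\lfloor\log_4(J/3)\rfloor$ and $r\ge h$. Suppose that each agent deterministically maps its own data to a matrix $\hat\vK^{(j)}$ of rank at most $r$ with $0\preceq\hat\vK^{(j)}\preceq\vK^{(j)}$. Then on some RBF data with $\tau_1>0$,
\[
\|\vK-\hat\vK^{(1)}\circ\cdots\circ\hat\vK^{(J)}\|_2\ge\frac{h\,\tau_1}{81\,r}.
\]
\end{theorem}

\section{Conclusion}

Reweighting the samples lets one-shot KPCA in the vertical regime reach an error that depends only on the global spectrum and the message size. Plain local truncation loses a factor of order $J$, and no one-shot protocol improves the new rate by more than the word length. We have not optimized the constants, and the practical performance of the method remains to be tested.

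\section*{Supplemental Materials}

We use two standard facts; see \cite{horn}.

(F1) By the Schur product theorem, $\vA\preceq\vA'$ and $\vB\succeq0$ imply $\vA\circ\vB\preceq\vA'\circ\vB$. Thus $\mathcal{C}$ is closed under $\circ$, and products of its elements are monotone in each factor. Also, $0\preceq\vE\preceq\epsilon\vI$ and $\vB\in\mathcal{C}$ imply $0\preceq\vE\circ\vB\preceq\epsilon\vI$.

(F2) If $0\preceq\vA\preceq\vR^\top\vR$, then $\vA=\vR^\top\vQ\vR$ with $\vQ=(\vR^+)^\top\vA\vR^+$. Here $0\preceq\vQ\preceq\vI$ and $\rank\vQ\le\rank\vA$. Hence $\vQ\preceq\vP$ for every orthogonal projector $\vP$ whose range contains that of $\vQ$.

\subsection*{A. Three lemmas}

The first lemma is standard. Its left inequality is the curvature bound of \cite{vu}.

\begin{lemma}\label{lem: angle}
Let $\vK,\hat\vK$ be any symmetric matrices with $a\vI\preceq\vK-\hat\vK\preceq(a+\eta)\vI$ for some real $a$. Put $\Delta=\tr(\vV^\top\vK\vV)-\tr(\hat\vV^\top\vK\hat\vV)$. Then
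\[
\delta\,\err^2\le\Delta\le\eta\sum\nolimits_i\sin\theta_i .
\]
In particular, $\Delta\le D\eta$ and (\ref{equ: new}) holds.
\end{lemma}

\begin{proof}
Extend the columns of $\vV$ to an orthonormal eigenbasis $\mathbf{v}_i$ of $\vK$, and let $c_i=\|\hat\vV^\top\mathbf{v}_i\|_2^2\in[0,1]$. Then
\[
\Delta=\sum\nolimits_{i\le D}\lambda_i(1-c_i)-\sum\nolimits_{i>D}\lambda_ic_i .
\]
Both $\sum_{i\le D}(1-c_i)$ and $\sum_{i>D}c_i$ equal $\sum_i\sin^2\theta_i$, which gives the left inequality.

The matrix $\vY=\vV\vV^\top-\hat\vV\hat\vV^\top$ has trace zero, and its nonzero eigenvalues are the nonzero numbers $\pm\sin\theta_i$. The choice of $\hat\vV$ gives $\tr(\hat\vK\vY)\le0$. Hence
\[
\Delta\le\tr\big((\vK-\hat\vK-a\vI)\vY\big)\le\eta\sum\nolimits_i\sin\theta_i .
\]
At most $\min\{D,T-D\}$ angles are nonzero, so the Cauchy--Schwarz inequality gives (\ref{equ: new}).
\end{proof}

For a kernel matrix, $\mathcal{E}(\hat\vV)=\tau_D+\Delta$. The error bounds in Theorems~\ref{the: main} and~\ref{the: adaptive} thus reduce to $0\preceq\vK-\hat\vK\preceq\eta\vI$.

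\begin{lemma}\label{lem: shrink}
Algorithm~\ref{alg: shrink} doubles each $w_p$ at most $\lceil\log_2(1/\beta)\rceil$ times. Its output $\check\vA$ and the residual $\vE=\vA-\check\vA$ lie in $\mathcal{C}$, and
\begin{align}
\vE&\preceq\mu\big(\beta\vI+2\Diag(\vE)\big),\label{equ: residual}\\
\rank\check\vA&\le\frac{2}{\beta\mu}\sum\nolimits_p\min\{\vE_{pp},\beta\}.\label{equ: rank}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{equ: ep}), $e_p(\vW)\le1$. So $w_p$ is doubled only while $w_p<\mu$, which bounds the number of doublings. Inversion reverses the semidefinite order, so no $e_p(\vW)$ decreases during the loop.

Let $w_p$ and $e_p$ denote the final values. If $w_p$ was ever doubled, then at its last doubling $w_p/2$ was below $\mu$ times the current value of $e_p(\vW)$, and hence below $\mu e_p$. Together with the stopping rule, this gives
\begin{equation}\label{equ: weights}
\mu\max\{\beta,e_p\}\le w_p\le\mu\max\{\beta,2e_p\}.
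\end{equation}

The matrix in (\ref{equ: ep}) equals $\vW^{1/2}\vS(\vI+\vS)^{-1}\vW^{1/2}$. Also $\vE=\vW^{1/2}\min\{\vS,1\}\vW^{1/2}$, where the minimum acts on eigenvalues. Since $0\le s/(1+s)\le\min\{s,1\}\le1$ for $s\ge0$, we get $0\le e_p\le\vE_{pp}$ and $0\preceq\vE\preceq\vW$. With (\ref{equ: weights}), this proves (\ref{equ: residual}). The matrices $\check\vA$ and $\vE$ are positive semidefinite and sum to $\vA$, so both lie in $\mathcal{C}$.

The rank of $\check\vA$ is the number of eigenvalues of $\vS$ above one. It is therefore at most
\[
2\tr\big(\vS(\vI+\vS)^{-1}\big)=2\sum_p\frac{e_p}{w_p}\le\frac2\mu\sum_p\frac{e_p}{\max\{\beta,e_p\}}.
\]
Each term of the last sum equals $\min\{e_p,\beta\}/\beta$, and (\ref{equ: rank}) follows.
\end{proof}

The next lemma is the key step. It bounds the global error and the local ranks together.

\begin{lemma}\label{lem: chain}
Let $\mu>0$, $\beta_1,\dots,\beta_n\in(0,1]$ and $\vG_0=\vK$. Suppose that for $t=1,\dots,n$ there are $\vA_t,\vB_t\in\mathcal{C}$ with
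\[
\vG_{t-1}=\vA_t\circ\vB_t,\qquad\vG_t=\check\vA_t\circ\vB_t,
\]
where $\check\vA_t=\Shrink(\vA_t,\mu,\beta_t)$. Then
\begin{equation}\label{equ: chain error}
0\preceq\vK-\vG_n\preceq\mu\Big(2+\sum\nolimits_t\beta_t\Big)\vI .
\end{equation}
If $\sum_t\beta_t=1$, then also
\begin{equation}\label{equ: chain rank}
\sum\nolimits_t\beta_t\rank\check\vA_t\le10\,\mathcal{N}(3\mu).
\end{equation}
\end{lemma}

\begin{proof}
Put $\vE_t=\vA_t-\check\vA_t$, so that $\vG_{t-1}-\vG_t=\vE_t\circ\vB_t\succeq0$. Take the Hadamard product of (\ref{equ: residual}) with $\vB_t$. Since $\Diag(\vE_t)\circ\vB_t=\Diag(\vE_t\circ\vB_t)$, (F1) gives
\[
\vG_{t-1}-\vG_t\preceq\mu\beta_t\vI+2\mu\Diag(\vG_{t-1}-\vG_t).
\]
On summing over $t$, the last terms telescope to $2\mu\Diag(\vK-\vG_n)\preceq2\mu\vI$. This proves (\ref{equ: chain error}).

Now let $\sum_t\beta_t=1$. Then $\vK-\vG_n\preceq3\mu\vI$, and $\vK-\vG_n\preceq\vK$ because $\vG_n\succeq0$. By Weyl's monotonicity theorem,
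\begin{equation}\label{equ: trace}
\tr(\vK-\vG_n)\le\sum\nolimits_i\min\{\lambda_i,3\mu\}=3\mu\,\mathcal{N}(3\mu).
\end{equation}
For a lower bound, note that $(\vB_t)_{pp}\ge(\vG_{t-1})_{pp}$. Hence
\[
(\vG_t)_{pp}\le\big(1-(\vE_t)_{pp}\big)(\vG_{t-1})_{pp}.
\]
Put $u_p=\sum_t\min\{(\vE_t)_{pp},\beta_t\}\in[0,1]$. As $\vK_{pp}=1$, we obtain $(\vG_n)_{pp}\le e^{-u_p}\le1-(1-e^{-1})u_p$. Summing over $p$ and using (\ref{equ: rank}),
\[
\tr(\vK-\vG_n)\ge(1-e^{-1})\frac\mu2\sum\nolimits_t\beta_t\rank\check\vA_t .
\]
Comparison with (\ref{equ: trace}) proves (\ref{equ: chain rank}), since $6/(1-e^{-1})<10$.
\end{proof}

In particular, Lemma~\ref{lem: chain} applies when the factors in (\ref{equ: product}) of any subset of the agents are shrunk one at a time. In that case $\vB_t$ is the product of the other current factors.

\subsection*{B. Proof of Theorem~\ref{the: main}}

Each agent sends at most $r(1+|\mathcal{L}_j|)$ vectors. In case (c), $|\mathcal{L}_j|\le\lceil\log_2(J/2)\rceil=L-1$. By (F2),
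\begin{equation}\label{equ: join}
\vA^{(j)}_\mu\preceq\hat\vK^{(j)}\preceq\vK^{(j)},\qquad\mu\in\mathcal{L}_j\cup\{0\}.
\end{equation}
By (F1), $\hat\vK\preceq\vK$, and $\hat\vK$ dominates every product formed by choosing one $\vA^{(j)}_\mu$ from each agent. It suffices to find such a product with small error.

\emph{Case (a).} Replace the factors $\vK^{(j)}$ by $\vA_0^{(j)}$ one at a time. By (F1), step $j$ lowers the product by at most $\lambda^{(j)}_{r+1}\vI$. So $\vK-\hat\vK\preceq\eta_0\vI$, and this holds in all three cases. For a linear kernel, $\vK-\hat\vK=\sum_j(\vK^{(j)}-\vA_0^{(j)})$, and the bound is immediate.

\emph{Case (b).} By (\ref{equ: defs}) and $\mu\ge7\tau_k/r$,
\begin{equation}\label{equ: budget}
10\,\mathcal{N}(3\mu)\le\frac r2+\frac{10r}{21}<r .
\end{equation}
Apply (\ref{equ: chain rank}) to agent $j$ alone with share $1$. The resulting rank is below $r$, so step 2 of Algorithm~\ref{alg: main} finds a share. Call it $\beta_j$.

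We claim that $\sum_j\beta_j\le3$. The agents with $\beta_j=2^{-L}$ contribute at most $1$. Every other agent has rank above $r$ at share $\beta_j/2$. Suppose that these halved shares sum to at least $1$, and add them in non-increasing order. They are powers of two, so every partial sum, and also $1$, is a multiple of the next term. Some partial sum therefore equals $1$. Applying (\ref{equ: chain rank}) to those agents with shares $\beta_j/2$ gives $r<10\,\mathcal{N}(3\mu)$, which contradicts (\ref{equ: budget}). So the halved shares sum to less than $1$, and the claim follows.

By (\ref{equ: chain error}), replacing $\vK^{(j)}$ by $\Shrink(\vK^{(j)},\mu,\beta_j)$ for any subset of the agents lowers the product by at most $5\mu\vI$. Taking all agents proves (b).

\emph{Case (c).} We first compare local and global tails, using the majorization argument of Bapat and Sunder \cite{bapat}. Write $\vK=\vK^{(j)}\circ\vB$, where $\vB\succeq0$ has unit diagonal. Let $\vP$ project onto $k$ leading eigenvectors of $\vK$. Then $0\preceq\vP\circ\vB\preceq\vI$ and $\tr(\vP\circ\vB)=k$, so
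\[
\sum\nolimits_{i\le k}\lambda_i=\tr\big((\vP\circ\vB)\vK^{(j)}\big)\le\sum\nolimits_{i\le k}\lambda_i^{(j)}.
\]
Both $\vK$ and $\vK^{(j)}$ have trace $T$. Hence $(r+1-k)\lambda^{(j)}_{r+1}\le\tau_k$, and $\lambda^{(j)}_{r+1}\le2\tau_k/r$. If $\tau_k=0$, then $\eta_0=0$ and we are done.

Otherwise, let $\mu$ be the power of two in $[7\tau_k/r,14\tau_k/r)$. Then $\mu\ge2\lambda^{(j)}_{r+1}$ for all $j$. So each agent has either $\mu\in\mathcal{L}_j$ or $\lambda^{(j)}_{r+1}\le\mu/J$. Replace the factors of the first kind by $\vA^{(j)}_\mu$. By the proof of (b), this costs at most $5\mu\vI$. Then replace the others by $\vA_0^{(j)}$. As in (a), this costs at most $\mu\vI$. The total is $6\mu<84\tau_k/r$. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{the: adaptive}}

Number the agents so that children precede parents. After agent $t$ has acted, let $\vG_t$ be the Hadamard product of the unused local kernels and of the messages that have been sent but not yet merged. Then $\vG_0=\vK$ and $\vG_J=\hat\vK$. Agent $t$ replaces the partial product $\vA_t$ by $\Shrink(\vA_t,\eta/3,1/J)$. Let $\vB_t$ be the product of the remaining factors, or the all-ones matrix if there are none. All these matrices lie in $\mathcal{C}$. Lemma~\ref{lem: chain} with $\mu=\eta/3$ and $\beta_t=1/J$ gives both claims. \hfill$\square$

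\subsection*{D. Proof of Theorem~\ref{the: dkpca}}

Let $\vu_1,\dots,\vu_{D+r-1}$ be orthonormal. Put $\rho=1-1/(2J)$ and choose $a$ with $e^{-a^2/\sigma^2}=\rho$. All agents hold the same data. For each $g\le D$, there is a group of $J$ samples at $a\vu_g$. For each $g>D$, there is one isolated sample at $R\vu_g$, where $R$ is large.

Let $\mathcal{H}$ be the space of vectors that are constant on each group, vanish on the isolated samples and sum to zero. It has dimension $D-1$. For every $R$, the matrix $\vK^{(j)}$ acts on $\mathcal{H}$ as the scalar $J(1-\rho)=1/2$, and $\vK$ acts as
\[
J(1-\rho^J)\ge J(1-e^{-1/2})>0.39J .
\]
Each of these matrices has at most $r$ further nonzero eigenvalues. As $R\to\infty$, $r-1$ of them tend to $1$. The remaining one tends to $J(1+(D-1)\rho)$ for $\vK^{(j)}$ and to $J(1+(D-1)\rho^J)$ for $\vK$. For large $R$, it follows that $\mathcal{H}\subset\mathrm{range}(\vV)$, $\tau_D\le r$, $\delta\ge0.39J-1\ge J/4$ and $\lambda^{(j)}_{r+1}=1/2$.

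DKPCA thus sends $\hat\vK^{(j)}=\vK^{(j)}-\frac12\vP_{\mathcal{H}}$, where $\vP_{\mathcal{H}}$ projects onto $\mathcal{H}$. All entries of this matrix between grouped samples equal $\rho+1/(2DJ)$, and the $DJ$ rows of these samples are identical. The same rows of $\hat\vK$ are identical, so $\hat\vK$ annihilates $\mathcal{H}$. As $R\to\infty$, $\hat\vK$ tends to the direct sum of a positive constant block and $\vI_{r-1}$. For large $R$ it therefore has at least $r\ge D$ positive eigenvalues. Hence $\hat\vV$ is orthogonal to $\mathcal{H}$, and $\err^2\ge D-1$. \hfill$\square$

\subsection*{E. Proof of Theorem~\ref{the: minimax}}

We show that an accurate eigenspace reveals an average of sign matrices, and that short messages cannot do so.

\emph{Step 1: a linear family.} Put $d=D-1$ and $\gamma=10^{-5}\xi/r\le10^{-5}$. Choose a multiple $m$ of $d$ in $[100r,101r]$, and put $n=T/2-m\ge m$. Then $rT\le0.04mn$. Partition $\{1,\dots,m\}$ into blocks of size $d$. Let $J_0=J-1$ in case (i) and $J_0=1$ in case (ii).

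Let $\mathcal{G}$ be the set of $\vA\in\{\pm1\}^{m\times n}$ with $\|\vA\|_2\le6\sqrt n$. A standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt n$ \cite[Section~7.3]{vershynin}. Conditioning on its signs and using Jensen's inequality, a uniform sign matrix has expected norm at most $\sqrt{\pi/2}\,(\sqrt m+\sqrt n)<3\sqrt n$. So $\mathcal{G}$ contains at least half of all sign matrices.

An instance consists of $\vA_1,\dots,\vA_{J_0}\in\mathcal{G}$ and a block $\mathcal{S}$. For $j\le J_0$, let $\vZ_j=\sqrt{\gamma/J_0}\,[\vI_m,\vA_j/\sqrt n]$. Let $\vZ_J=\vP$ be the projector onto the coordinates $\mathcal{S}$ of $\mathbb{R}^{m+n}$, and let any other $\vZ_j$ be zero. Then
\[
\vB\triangleq\sum\nolimits_j\vZ_j^\top\vZ_j=\vP+\gamma\vH,
\]
where $0\preceq\vH\preceq37\vI$ and $\tr\vH=2m$. The $d$-th eigengap of $\vB$ lies in $[1-37\gamma,1+37\gamma]$. The eigenvalues after the $d$-th sum to at most $2m\gamma$. By interlacing with the leading $m\times m$ block, they sum to at least $(m-d)\gamma$. The ratio of this tail to the gap is below $\xi/2$.

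For a matrix of order $m+n$, let $[\cdot]_{\mathcal{S}}$ be the submatrix with rows $\mathcal{S}$ and the last $n$ columns. Put $\bar\vA=J_0^{-1}\sum_j\vA_j$, and let $\bar\vA_{\mathcal{S}}$ consist of its rows $\mathcal{S}$. Then $[\vH]_{\mathcal{S}}=\bar\vA_{\mathcal{S}}/\sqrt n$.

Let $\vPi$ project onto the $d$ leading eigenvectors of $\vB$, and put $\vY=\vPi-\vP$. Lemma~\ref{lem: angle} for the pair $\vP,\vB$ gives $\|\vY\|_F\le37\gamma\sqrt{2d}$. Multiplying $\vB\vPi=\vPi\vB$ by $\vP$ on the left and by $\vI-\vP$ on the right yields
\[
\vP(\vPi-\gamma\vH)(\vI-\vP)=\gamma\vP(\vY\vH-\vH\vY)(\vI-\vP).
\]
Therefore
\begin{equation}\label{equ: first order}
\big\|[\vPi]_{\mathcal{S}}-\gamma\bar\vA_{\mathcal{S}}/\sqrt n\big\|_F\le74\gamma\|\vY\|_F\le0.04\gamma\sqrt d .
\end{equation}

\emph{Step 2: RBF data.} Give agent $j$ the $T$ samples $\sigma\sqrt s\,[\vZ_j,-\vZ_j]$, with $s>0$ small. Put $\vU_\pm=[\vI,\pm\vI]^\top/\sqrt2$ and $z_p=e^{-s\vB_{pp}/2}$. The ranges of $\vU_\pm$ are invariant under $\vK$. The matrices $\vU_\pm^\top\vK\vU_\pm$ have entries $2z_pz_q\cosh(s\vB_{pq})$ and $2z_pz_q\sinh(s\vB_{pq})$, respectively. As $s\to0$,
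\begin{align*}
\vU_+^\top\vK\vU_+&=2\vz\vz^\top+\mathcal{O}(s^2),\\
\vU_-^\top\vK\vU_-&=2s\vB+\mathcal{O}(s^2).
\end{align*}
So the leading $D$ eigenvalues of $\vK$ are one from the first block and $d$ from the second. Moreover, $\vU_-^\top\vV\vV^\top\vU_-\to\vPi$, while $\tau_D/(2s)$ and $\delta/(2s)$ tend to the tail and the gap of $\vB$.

There are finitely many instances. By (\ref{equ: first order}), we can fix one $s$ such that all of them satisfy $\delta>0$, $\tau_D\le\xi\delta$ and
\begin{equation}\label{equ: decode}
\big\|[\vU_-^\top\vV\vV^\top\vU_-]_{\mathcal{S}}-\gamma\bar\vA_{\mathcal{S}}/\sqrt n\big\|_F\le0.1\gamma\sqrt d,
\end{equation}
and such that $\tau_D$ and $\delta$ vary by at most a factor three among them.

\emph{Step 3: decoding.} Suppose that the expected error is at most $\gamma\sqrt d/4$ on every instance. Given the coins and the messages of agents $1,\dots,J_0$, simulate the rest of the protocol for each block $\mathcal{S}$. Define the rows $\mathcal{S}$ of a matrix $\tilde\vA$ as $(\sqrt n/\gamma)[\vU_-^\top\hat\vV\hat\vV^\top\vU_-]_{\mathcal{S}}$, clipped entrywise to $[-1,1]$. Since $\|\vV\vV^\top-\hat\vV\hat\vV^\top\|_F=\sqrt2\,\err$, (\ref{equ: decode}) gives
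\[
\mathbb{E}\|\tilde\vA_{\mathcal{S}}-\bar\vA_{\mathcal{S}}\|_F\le(\sqrt2/4+0.1)\sqrt{dn}<\sqrt{dn}/2 .
\]
Let $\|\cdot\|_1$ be the entrywise $\ell_1$ norm. Applying the Cauchy--Schwarz inequality in each block and summing, we get
\begin{equation}\label{equ: l1}
\mathbb{E}\|\tilde\vA-\bar\vA\|_1<mn/2
\end{equation}
for all $\vA_1,\dots,\vA_{J_0}\in\mathcal{G}$.

\emph{Step 4: case (i).} Let $b_j$ be the length of the longest message of agent $j$ over $\vA_j\in\mathcal{G}$. The instances form a product set, so $\sum_{j\le J_0}b_j\le JrT$. The average of $b_j+2$ is thus at most $2rT+2\le0.09mn$. Agent $j$ sends the same message on some set $\mathcal{A}_j\subset\mathcal{G}$ of density at least $2^{-b_j-2}$ in $\{\pm1\}^{m\times n}$.

Let $f_j$ be the Hamming distance to $\mathcal{A}_j$, and let $\vG$ be a uniform sign matrix. The bounded differences inequality \cite{mcdiarmid} gives $\Pr\{f_j(\vG)=0\}\le\exp(-2(\mathbb{E}f_j)^2/(mn))$. Hence
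\[
\mathbb{E}f_j\le\sqrt{mn(b_j+2)(\ln2)/2}.
\]
By concavity, the average of these bounds is below $mn/4$. Fix $\vG$ for which the average of $f_j(\vG)+f_j(-\vG)$ is at most $mn/2$. Choose $\vA_j\in\mathcal{A}_j$ nearest to $\vG$ and $\vA_j'\in\mathcal{A}_j$ nearest to $-\vG$. Their averages satisfy
\[
\|\bar\vA-\bar\vA'\|_1\ge\langle\bar\vA-\bar\vA',\vG\rangle\ge2mn-mn=mn .
\]
Both inputs produce the same $\tilde\vA$, which contradicts (\ref{equ: l1}).

\emph{Step 5: case (ii).} Draw $\vA_1=\bar\vA$ uniformly from $\mathcal{G}$ and fix all coins. Then $\tilde\vA$ takes at most $2^{rT+1}$ values $\vQ\in[-1,1]^{m\times n}$. Each satisfies $\mathbb{E}\exp(t\langle\vQ,\vA_1\rangle)\le2\exp(t^2mn/2)$ for $t>0$. Summing over $\vQ$, applying Jensen's inequality and optimizing $t$ gives
\[
\mathbb{E}\langle\tilde\vA,\vA_1\rangle\le\sqrt{2mn(rT+2)\ln2}<mn/2 .
\]
Since $\|\tilde\vA-\vA_1\|_1=mn-\langle\tilde\vA,\vA_1\rangle$, averaging over the coins contradicts (\ref{equ: l1}).

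In both cases, some instance has expected error above $\gamma\sqrt d/4\ge10^{-6}\sqrt D\,\xi/r$. \hfill$\square$

\subsection*{F. Proof of Theorem~\ref{the: log}}

Put $m=\lceil2r/h\rceil\le3r/h$. Define a template data set with groups $g=(s,i)$, where $1\le s\le h$ and $1\le i\le m$. Group $g$ has $2^s$ samples at $\sigma2^{-s}\vu_g$, and the $\vu_g$ are orthonormal.

Suppose that $n$ agents hold the template and the others hold zeros. The kernel value between distinct groups is then $a_ga_{g'}$, where $a_g^2=\exp(-n4^{-s})$. So $\vK$ is a rank-one positive semidefinite matrix plus $\sum_g(1-a_g^2)\mathbf{1}_g\mathbf{1}_g^\top$, where $\mathbf{1}_g$ is the indicator of group $g$. For $n=4^t$ with $1\le t\le h$, this gives
\begin{equation}\label{equ: tail}
0<\tau_1\le m\sum\nolimits_s2^s\min\{1,4^{t-s}\}\le3m2^t .
\end{equation}

Now consider the output of agent $j$ on the template, and take $n=1$ in $a_g$. We have $\vK^{(j)}=\vR^\top\vR$, where the columns of $\vR$ in group $g$ equal $a_g\vf_0+(1-a_g^2)^{1/2}\vf_g$ for orthonormal vectors $\vf_0,\vf_g$. By (F2), $\hat\vK^{(j)}\preceq\vR^\top(\vf_0\vf_0^\top+\vP_j)\vR$ for an orthogonal projector $\vP_j$ of rank at most $r$ with $\vP_j\vf_0=0$. Since $1-a_g^2\ge4^{-s}/2$, every sample $p$ in group $g=(s,i)$ has
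\[
\hat\vK^{(j)}_{pp}\le1-\tfrac12\,4^{-s}\big(1-\|\vP_j\vf_g\|_2^2\big).
\]

For each $j$, $\sum_g\|\vP_j\vf_g\|_2^2\le r\le mh/2$. So for some group $g=(t,i)$, the average of $\|\vP_j\vf_g\|_2^2$ over $j$ is at most $1/2$. By Markov's inequality, at least $J/3\ge4^t$ agents have $\|\vP_j\vf_g\|_2^2\le3/4$. Give the template to $4^t$ of them and zeros to all other agents. For $p$ in group $g$, the fused matrix satisfies
\[
\hat\vK_{pp}\le(1-4^{-t}/8)^{4^t}\le e^{-1/8}.
\]
As $\hat\vK\succeq0$, all its entries within this group are at most $e^{-1/8}$, while those of $\vK$ equal one. Testing with $\mathbf{1}_g$ and using (\ref{equ: tail}),
\[
\|\vK-\hat\vK\|_2\ge2^t(1-e^{-1/8})\ge\frac{2^t}{9}\ge\frac{\tau_1}{27m}\ge\frac{h\tau_1}{81r}.
\]
This completes the proof. \hfill$\square$

\end{document}
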